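# The Price of a Fixed Fisher Approximation for Natural Policy Gradients in Log-Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient (NPG) is usually run with a cheap substitute for the Fisher matrix. We determine what the substitution costs for log-linear bandits with bounded linear rewards, sub-Gaussian features and a well-conditioned initial Fisher matrix. If optimal actions have initial probability at least $e^{-L}$, one exact NPG step is $\varepsilon$-optimal.

Now let an arbitrary algorithm query, with error $e^{-L/3}$, the return, its gradient and Hessian, the reward variance, and a fixed lossy linear summary of the Fisher matrix. For fixed dimension $d$, large $L$ and $e^{-L/7}\le\varepsilon\le1/4$, we prove that the query complexity is $\Theta((\sqrt L/\varepsilon)^{m-1})$, where $m$ is an explicit invariant of the summary. A rank-$k$ sketch has $m=d-k$, which is optimal for its size. A block-diagonal summary with three or more blocks has $m=d$, the same as no Fisher information. Explicit versions of the lower bound are exponential in $d$.

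We also prove that the exact natural gradient is the only scale-free ascent rule, computed from the Fisher matrix and gradient, that converges globally on all finite log-linear bandits with linear rewards.

## 1 Introduction

Natural policy gradient preconditions the policy gradient with the inverse Fisher information matrix (Amari, 1998; Kakade, 2001). For log-linear policies with realizable values, this does more than improve the step size. The inverse Fisher converts the gradient into a linear model of the reward, and that model extrapolates to actions the policy almost never takes. The resulting guarantees depend only logarithmically on the initial probability of a good action (Agarwal et al., 2021).

The Fisher matrix is too large to invert in practice, so implementations keep its diagonal, its layerwise blocks or a low-rank part. Huo et al. (2026) take this to the extreme with a rank-1 Sherman–Morrison update. They aim to retain NPG's convergence properties at first-order cost. Their analysis assumes that the Fisher matrix is uniformly positive definite at every parameter. Under that assumption ordinary policy gradient also converges globally (Liu et al., 2020), so the analysis cannot show what the approximation contributes.

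We ask how much of NPG's guarantee a given approximation retains, when it is used in the best possible way. We assume non-degeneracy only at initialization, and we allow the optimizer unlimited memory and computation. For log-linear bandits with linear rewards, our contributions are as follows.

1. For every fixed linear summary of the Fisher matrix, we prove matching upper and lower query bounds in an oracle model with exponentially small error (Theorem 1).
2. We show that low-rank sketches have the best exponent among linear summaries of their size. A rank-1 sketch improves on having no Fisher information by exactly one factor of $\sqrt L/\varepsilon$. Three exact diagonal blocks do not improve the exponent at all (Theorem 2).
3. In the same model, we prove lower bounds exponential in $d$. They also cover the best low-rank approximation and truncated conjugate gradient started from zero (Theorem 3).
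4. For scale-free ascent rules, including nonlinear ones, we show that global convergence on all finite problems characterizes the natural gradient (Theorem 4).

The query bounds do not cover approximations that are redrawn at every step. We treat the one-sample update of Huo et al. separately, with a four-action example.

## 2 Related Work

**Global convergence.** Agarwal et al. (2021) and Yuan et al. (2023) analyze NPG with log-linear policies. Li et al. (2023) show that tabular softmax policy gradient can take exponential time. With linear features it can converge to a suboptimal action (Mei et al., 2023; Lin et al., 2025; Shang et al., 2026). These are the closest negative results, and each concerns particular update rules. Theorems 1 and 3 concern all algorithms with given information. Theorem 4 extends the failure to every inexact scale-free ascent rule.

**Fisher approximations.** Standard choices include layerwise Kronecker factors (Martens and Grosse, 2015) and truncated conjugate gradient (Schulman et al., 2015). Recent work studies subsampled natural gradients through sketch-and-project methods (Goldshlager et al., 2026; Sun, 2026) and corrects their bias by weighted averaging (Zhang et al., 2026). Those methods redraw their samples, so they lie outside our query model.

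**Lower bounds.** Braverman et al. (2020) bound the number of matrix–vector products needed for regression. Bhattacharjee et al. (2026) prove sampling and computational lower bounds for finding a natural gradient direction or a useful step length. We instead bound the cost of reaching a good policy by any route. Hiding an optimum in one of many disjoint regions goes back to Nemirovski and Yudin (1983), and tridiagonal hard instances are standard (Nesterov, 2004). To our knowledge, no earlier work gives the complexity of policy optimization as a function of the Fisher approximation.

## 3 Preliminaries

**Log-linear bandit.** We work with one-step MDPs and identify each action with its feature vector $\phi\in\mathbb R^d$, where $d\ge2$. A problem consists of an initial policy $\pi_0$ and a vector $w$, with

$$\pi_\theta(d\phi)\propto e^{\langle\theta,\phi\rangle}\pi_0(d\phi),\qquad r(\phi)=\langle w,\phi\rangle,\qquad J(\theta)=\mathbb E_{\pi_\theta}[r].$$

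Let $J^\star$ be the essential supremum of $r$. We call $\theta$ *$\varepsilon$-optimal* if $J^\star-J(\theta)\le\varepsilon$.

**Fisher matrix and natural gradient.** The score is $\ell=\phi-\mathbb E_{\pi_\theta}[\phi]$ and the advantage is $A=\langle w,\ell\rangle$. The Fisher matrix, the derivatives of the return and the reward variance are

$$F(\theta)=\mathbb E[\ell\ell^\top],\quad \nabla J=F(\theta)w,\quad \nabla^2J=\mathbb E[A\,\ell\ell^\top],\quad V(\theta)=w^\top F(\theta)w.$$

The natural gradient $F^{-1}\nabla J$ therefore equals $w$ at every $\theta$.

**Assumption 1.** For parameters $G$, $\mu_F$ and $L$:

1. $|r|\le1$ almost surely, and $\pi_0(r=J^\star)\ge e^{-L}$.
2. $\log\mathbb E_{\pi_0}e^{\langle\theta,\phi-\mathbb E_{\pi_0}\phi\rangle}\le G^2|\theta|^2/2$ for all $\theta$.
3. $F(0)\succeq\mu_FI$.

Under this assumption, the single NPG step $\theta=(L/\varepsilon)w$ is $\varepsilon$-optimal; see (1) in the appendix.

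**Query model.** A *summary* is a fixed map $\mathcal A(F,g)$ of a symmetric matrix and a gradient. It is *linear* if it is a linear function of $F$ alone. A query at any $\theta\in\mathbb R^d$ returns

$$\tilde J,\quad\tilde g,\quad\tilde H,\quad\tilde V,\quad\mathcal A(\tilde F,\tilde g).$$

The tilded quantities are within $\tau=e^{-L/3}$ of $J,\nabla J,\nabla^2J,V,F$ at $\theta$, in Euclidean or operator norm.

An algorithm may be adaptive and randomized, and it outputs one of its query points. Let $Q(\mathcal A)$ be the smallest query budget with which some algorithm is $\varepsilon$-optimal with probability at least $1/2$, for every problem satisfying Assumption 1 and every admissible oracle. Throughout,

$$R=\sqrt L/\varepsilon.$$

## 4 NPG Approximation

### 4.1 The Defect of a Summary

Let $\mathcal K$ be the kernel of a linear summary, that is, the space of symmetric matrices it cannot see. Define its *defect* by

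$$m=\max_{x\in\mathbb R^d}\ \dim\{Kx:K\in\mathcal K\}.$$

The defect counts the degrees of freedom left undetermined in a generic Fisher–vector product. A lossless summary has $m=0$, and the zero summary has $m=d$.

### 4.2 Convergence Analysis

Our main result says that the defect determines the query complexity. All proofs are in the appendix.

**Theorem 1.** Fix $d$, $G\ge3$, $0<\mu_F\le1/4$ and a linear summary $\mathcal A$ with defect $m\ge1$. There are $c,C>0$, depending only on these, such that

$$c\,R^{\,m-1}\le Q(\mathcal A)\le C\,R^{\,m-1}$$

whenever $L\ge L_0(G,\mu_F)$ and $e^{-L/7}\le\varepsilon\le1/4$. If $m=0$, two queries suffice in the same range.

The first query confines the natural gradient to the vicinity of a set of dimension at most $m-1$. The upper bound searches this set exhaustively. The lower bound says that nothing better is possible, even though the summary is recomputed at every point the algorithm visits.

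**Theorem 2.** Let $0\le k<d$.

(a) The sketch $F\mapsto F\Omega$, for a fixed $d\times k$ matrix $\Omega$ of rank $k$, has defect $d-k$.

(b) Keeping the diagonal blocks of any partition of the coordinates into at least three parts has defect $d$.

(c) Every linear summary with fewer than $(k+1)d-k(k+1)/2$ real outputs has defect at least $d-k$.

The number in (c) is the number of independent entries of a rank-$(k+1)$ sketch. Low-rank sketches therefore attain the best exponent at every storage budget. In particular, the $d$ numbers of a rank-1 sketch give a better exponent than the roughly $d^2/6$ numbers in three equal diagonal blocks.

The constants in Theorem 1 depend on the dimension. The next result removes this dependence from the lower bounds.

**Theorem 3.** There are absolute constants $c,L_0>0$ with the following property. Let $L\ge L_0$, $0<\varepsilon\le1/4$, $G=3$, $\mu_F=1/4$ and $0\le k<d$. Then $Q(\mathcal A)\ge\frac12(cR)^n$ in each of these cases.

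| Summary returned at every query | $n$ |
|---|---|
| Diagonal blocks, with at least three blocks | $d-1$ |
| A fixed rank-$k$ sketch | $d-k-1$ |
| The best rank-$k$ approximation of $F$ | $d-k-1$ |
| Any linear summary with at most $d^2/4$ outputs | $\lceil d/8\rceil-1$ |

Suppose instead that $k\le d-2$, that $\mu_F=(k+3)^{-2}$, and that the summary returns $Fg,\dots,F^kg$ together with all eigenvalues of $F$. Then

$$Q(\mathcal A)\ge\frac12\left(\frac{R}{6(k+3)^2}\right)^{d-k-2}.$$

The first row includes the diagonal when $d\ge3$. It also includes anything computed from three or more layerwise blocks, such as their nearest Kronecker products.

The last statement covers $k$ conjugate gradient iterations started from zero, with any damping and any outer optimizer. With $k=1$, it covers the direction $(I-F/(\lambda+\operatorname{Tr}F))\nabla J$ that Huo et al. use in their toy problem.

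For comparison, every problem in the setting of the table has an initial Fisher matrix of bounded condition number. Conjugate gradient with $O(\log R)$ exact Fisher–vector products therefore solves it, by Lemma 2. A few adaptive products can thus be worth exponentially more than $d^2/4$ fixed measurements.

**Remark 1.** The hard problems have Gaussian features. If queries are restricted to a ball of any fixed radius, the lower bounds also hold with finitely many actions. This is proved after Lemma 3.

### 4.3 Uniqueness of the Natural Gradient

We next allow arbitrary nonlinear approximations and exact arithmetic, but fix the form of the iteration:

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta_t\Psi\big(F(\theta_t),\nabla J(\theta_t)\big),\qquad\eta_t\ge0.$$

Call $\Psi$ a *scale-free ascent rule* if, for all $F\succ0$, $g\ne0$ and $s>0$, we have $\langle\Psi(F,g),g\rangle>0$ and $\Psi(sF,sg)$ is a positive multiple of $\Psi(F,g)$. No continuity is required. Examples include undamped diagonal preconditioning, truncated conjugate gradient, $F^{-1/2}g$ and damping proportional to $\operatorname{Tr}F$. Constant damping is not scale-free.

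A *finite problem* has $w\ne0$ and finitely many actions whose features affinely span $\mathbb R^d$. Assumption 1 is not imposed. The *relative gap* is $(J^\star-J(\theta))/(|w|D)$, where $D$ is the diameter of the feature set.

**Theorem 4.** Let $\Psi$ be a scale-free ascent rule. Let $\alpha$ be the supremum of the Euclidean angle between $\Psi(F,g)$ and $F^{-1}g$.

(a) If $\alpha>0$, there is a finite problem with at most $d+3$ actions on which $\sup_tJ(\theta_t)<J^\star$ for every choice of step sizes.

(b) If $\alpha<\pi/2$ and the steps have infinite total length, then the supremum over finite problems of the limit superior of the relative gap is exactly $\sin\alpha$.

### 4.4 A Toy Problem

The one-sample update of Huo et al. draws an on-policy action and takes the step

$$\eta(\lambda I+\ell\ell^\top)^{-1}\ell A=\frac{\eta A\,\ell}{\lambda+|\ell|^2}.$$

Consider four actions with features $(0,0)$, $(10,-1)$, $(10,-2)$ and $(20,10)$. The reward is the second coordinate, so $J^\star=10$. The initial probabilities are proportional to $1,\frac1{10},\frac1{10},e^{-L}$, where $L\ge7$.

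**Proposition 1.** For any adaptively chosen nonnegative step sizes and positive dampings, with probability at least $1-Te^{-L}$ this update has $J(\theta_t)<0$ for all $t\le T$.

In contrast, the second and third actions have linearly independent scores at $\theta=0$. Once both are sampled, which takes $O(1)$ draws in expectation, a rank-2 solve recovers $w$ exactly. The example does not contradict the theorem of Huo et al., because its Fisher matrix degenerates as $\theta$ grows.

## 5 Conclusion

In our query model, a fixed linear Fisher approximation reduces policy optimization to a search over the directions it leaves undetermined, and that search cannot be avoided. Low rank is the best use of a storage budget, but each unit of rank removes only one dimension from the search.

These are worst-case results, and the upper bound is proved only for bandits. The query lower bounds need a nonzero oracle error and a fixed summary. The second restriction is essential, since $d$ independent sketch directions at one point determine the whole Fisher matrix. This favors methods that change their probes and accumulate the answers.

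## A Appendix

### A.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\bar\phi_\pi=\mathbb E_\pi[\phi]$. A set is *$\delta$-separated* if its points are at pairwise distance at least $\delta$. By volume comparison, a ball of radius $\rho$ in an $n$-dimensional normed space contains a $\delta$-separated set of at least $(\rho/\delta)^n$ points.

### A.2 Helper Lemmas

**Lemma 1** (Yomdin and Comte, 2004, Chapter 5). A semialgebraic set of dimension at most $n$, contained in a ball of radius $\rho$ in $\mathbb R^d$, can be covered by $C(1+(\rho/\delta)^n)$ balls of radius $\delta$. The constant $C$ depends only on $d$ and on the number and degrees of the defining polynomials.

**Lemma 2** (an approximate direction suffices). Under Assumption 1, if $|v-w|\le\delta$ and $t=\sqrt{2L}/(G\delta)$, then $J^\star-J(tv)\le3G\delta\sqrt L$.

*Proof.* Let $\pi^\star=\pi_0(\cdot\mid r=J^\star)$, so that $\mathrm{KL}(\pi^\star\|\pi_0)\le L$. By the Gibbs variational principle, $\pi_\theta$ maximizes $\langle\theta,\bar\phi_\pi\rangle-\mathrm{KL}(\pi\|\pi_0)$. Writing $B=\mathrm{KL}(\pi_\theta\|\pi_0)$, we obtain

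$$\langle\theta,\bar\phi_{\pi^\star}-\bar\phi_{\pi_\theta}\rangle\le L-B.\tag{1}$$

The same principle and the sub-Gaussian bound give $|\bar\phi_\pi-\bar\phi_{\pi_0}|\le G\sqrt{2\mathrm{KL}(\pi\|\pi_0)}$ for every $\pi$. Hence, at $\theta=tv$,

$$J^\star-J(\theta)\le\frac{L-B}{t}+G\delta\big(\sqrt{2L}+\sqrt{2B}\big)\le\frac Lt+G\delta\sqrt{2L}+\frac{tG^2\delta^2}{2}=2G\delta\sqrt{2L}.\qquad\blacksquare$$

**Lemma 3** (a hidden action). Let $L$ exceed an absolute constant, and let $0<\varepsilon\le1/4$. Suppose a finite set $\mathcal F$ of symmetric matrices and a vector $h$ satisfy the following, for some $\mu>0$.

1. Every $F\in\mathcal F$ has $\mu I\preceq F\preceq2I$ and $h^\top F^{-1}h=1$.
2. The vectors $v_F=F^{-1}h$ are $12/(R\sqrt\mu)$-separated.
3. For all $t\in[0,1)$ and $s>0$, the value $\mathcal A(F-thh^\top,sh)$ is the same for every $F\in\mathcal F$.

Then $Q(\mathcal A)\ge|\mathcal F|/2$ whenever $G\ge3$ and $\mu_F\le\mu/2$.

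*Proof.* **Construction.** For $F\in\mathcal F$, the matrix $\Sigma=F-hh^\top$ is positive semidefinite and satisfies $\Sigma v_F=0$. Define $\pi_0$ as a mixture of two parts.

- With probability $1-e^{-L}$, draw a *core* action $\xi h+\zeta$. Here $\xi$ is a uniform sign and $\zeta\sim N(0,\Sigma)$ is independent of it.
- With probability $e^{-L}$, take the *hidden* action $(1+4\varepsilon)h$.

Set $w=v_F/2$. Core actions have reward $\pm\frac12$, and the hidden action has reward $\frac12+2\varepsilon\le1$. Also $F(0)\succeq(1-e^{-L})F\succeq\frac\mu2I$.

For a parameter $\theta$, put

$$x=\langle h,\theta\rangle,\qquad y^2=\theta^\top\Sigma\theta=(\theta-xv_F)^\top F(\theta-xv_F),\qquad y\ge0.$$

The coefficient of $h$ in the mixture lies in $[-1,2]$. Conditioning on it and applying Hoeffding's lemma bounds the centered log moment generating function by $\frac98x^2+\frac12y^2\le\frac94|\theta|^2$. So Assumption 1 holds.

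**The core reveals nothing about $F$.** Under $\pi_\theta$ conditioned on the core, $\xi$ has mean $\tanh x$ and, independently, $\zeta\sim N(\Sigma\theta,\Sigma)$. The core therefore has

$$J_c=\tfrac12\tanh x,\qquad V_c=\tfrac14(1-\tanh^2x),\qquad F_c=F-(\tanh^2x)\,hh^\top.$$

The quantities $J_c,\nabla J_c,\nabla^2J_c,V_c$ do not depend on $F$. By condition 3, neither does $\mathcal A(F_c,\nabla J_c)$. Call these the *reference answers*.

**A query exposes at most one problem.** Say that $\theta$ *exposes* $F$ if $4\varepsilon x>L/2+y^2/4$. The right side is positive and at least $y\sqrt{L/2}$. Exposure therefore implies $x>0$ and

$$\sqrt\mu\,|\theta/x-v_F|\le y/x<6/R.$$

The vector $\theta/x$ does not depend on $F$. By condition 2, each $\theta$ exposes at most one member of $\mathcal F$.

**Other queries can receive the reference answers.** Suppose $\theta$ does not expose $F$. The probability $q$ of the hidden action under $\pi_\theta$ satisfies

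$$q\le\frac{e^{-L}}{1-e^{-L}}\cdot\frac{e^{(1+4\varepsilon)x}}{e^{y^2/2}\cosh x}\le4e^{-L+4\varepsilon x-y^2/2}\le4e^{-L/2-y^2/4}.$$

The hidden action differs from the core mean by $\Delta=(1+4\varepsilon-\tanh x)h-\Sigma\theta$, and $|\Delta|\le\sqrt2(3+y)$. On the core, the true score is the core score minus $q\Delta$. At the hidden action it is $(1-q)\Delta$.

Advantages and $|\langle w,\Delta\rangle|$ are bounded by $2$, and $F_c\preceq2I$. Expanding the moments in Section 3 shows that each of $J,\nabla J,\nabla^2J,V,F$ differs from its core value by at most

$$Cq(1+|\Delta|)^2\le C'e^{-L/2}\le\tau/2.$$

Here $C,C'$ are absolute and $L$ is large. The reference answers are thus admissible at $\theta$. Moreover $q<1/4$, so $J^\star-J(\theta)\ge2\varepsilon(1-q)>\varepsilon$.

**Counting.** Let the oracle give the reference answers at all non-exposing queries, and exact answers elsewhere. Fix the algorithm's random seed and run it on the reference answers. Its $Q$ queries expose at most $Q$ problems. On every other problem, the actual run is identical to this one and fails. For $F$ uniform in $\mathcal F$, the success probability is therefore at most $Q/|\mathcal F|$. $\blacksquare$

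*Proof of Remark 1.* Replace $\zeta$ by $\Sigma^{1/2}N^{-1/2}\sum_{i\le N}z_i$, where the $z_i$ are independent and uniform on $\{\pm1\}^d$. This preserves the covariance, the rewards and the sub-Gaussian bound. As $N\to\infty$, the moment generating function and its derivatives converge uniformly on any fixed ball. For large $N$, the additional oracle error is below $\tau/2$ and still $q<1/4$ at non-exposing queries. $\blacksquare$

**Lemma 4** (many indistinguishable matrices). Let $\mathcal K_0$ be a space of symmetric matrices of dimension $n\ge1$. Suppose a unit vector $g$ and $\sigma\in(0,1]$ satisfy $|Kg|\ge\sigma\|K\|$ for all $K\in\mathcal K_0$. Then there are a multiple $h$ of $g$ and a set

$$\mathcal F\subset\{I+K:K\in\mathcal K_0,\ \|K\|\le1/4\},\qquad|\mathcal F|\ge(c\sigma^5R)^{n-1},$$

that satisfy conditions 1 and 2 of Lemma 3 with $\mu=1/2$. The constant $c>0$ is absolute.

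*Proof.* For $K\in\mathcal K_0$ with $\|K\|\le\sigma/4$, put $u(K)=(I+K)^{-1}g$ and $f(K)=\langle g,u(K)\rangle$. Then $|u(K)|\le4/3$ and $|u(K)-g|\le\sigma/3$. The identity

$$u(K)-u(K')=(I+K)^{-1}(K'-K)u(K')$$

gives

$$|u(K)-u(K')|\ge\tfrac\sigma2\|K-K'\|,\qquad|f(K)-f(K')|\le2\|K-K'\|.\tag{2}$$

We need many separated points on a single level set of $f$. Choose $E\in\mathcal K_0$ with $\|E\|=\sigma/8$ and $g^\top Eg\le0$. Then

$$f(0)=1,\qquad f(E)=1-g^\top Eg+(Eg)^\top(I+E)^{-1}Eg\ge1+\sigma^4/72.$$

Set $\gamma^2=1+\sigma^4/144$ and $\rho=\sigma^4/300$. By (2), $f(K)<\gamma^2<f(K+E)$ whenever $\|K\|\le\rho$. Each segment from $K$ to $K+E$ therefore meets the level set $\{f=\gamma^2\}$.

It follows that this level set projects onto a set containing the ball of radius $\rho$ in the $(n-1)$-dimensional quotient space $\mathcal K_0/\mathbb RE$. The projection does not increase distances. So the level set contains at least $(\rho/\delta)^{n-1}$ points that are $\delta$-separated.

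Take $\delta=51/(\sigma R)$ and $h=g/\gamma$, and let $\mathcal F$ consist of the corresponding matrices $I+K$. Then $h^\top F^{-1}h=1$. By (2), the vectors $F^{-1}h=u(K)/\gamma$ are separated by at least $\sigma\delta/3=17/R\ge12\sqrt2/R$. $\blacksquare$

If $\mathcal K_0$ lies in the kernel of a linear summary, condition 3 of Lemma 3 holds automatically. The two lemmas then give

$$Q(\mathcal A)\ge\tfrac12(c\sigma^5R)^{n-1}.\tag{3}$$

### A.3 Proof of Theorem 1

**Lower bound.** Choose a unit vector $g$ with $\dim\mathcal Kg=m$. Choose an $m$-dimensional subspace $\mathcal K_0\subset\mathcal K$ on which $K\mapsto Kg$ is injective. Then (3) applies with $n=m$ and some $\sigma>0$ depending only on $\mathcal A$.

**Upper bound.** Constants in $O(\cdot)$ depend only on $G$ and $\mu_F$. Query $\theta=0$ and define

$$\mathcal M=\{M:\tfrac{\mu_F}2I\preceq M\preceq2G^2I,\ \mathcal A(M)=\mathcal A(\tilde F)\},$$

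$$u(M)=M^{-1}\tilde g,\qquad f(M)=\langle\tilde g,u(M)\rangle.$$

The set $\mathcal M$ is compact and convex, and it is known to the algorithm. Assumption 1 gives $F(0)\preceq G^2I$ and $|w|^2\le1/\mu_F$. For large $L$, it follows that

$$\tilde F\in\mathcal M,\qquad|u(\tilde F)-w|=O(\tau),\qquad|f(\tilde F)-\tilde V|\le C_1\tau,$$

for a known constant $C_1$. Define the candidate set

$$S=\{u(M):M\in\mathcal M,\ f(M)=t_0\},\qquad t_0=\max\Big\{\tilde V-C_1\tau,\ \min_{\mathcal M}f\Big\}.$$

*Bounding the distance from $w$ to $S$.* Direct expansion gives

$$f(M')-f(M)=-u(M)^\top(M'-M)u(M)+\big(u(M')-u(M)\big)^\top M'\big(u(M')-u(M)\big).\tag{4}$$

The first term on the right is the directional derivative of $f$, so $f$ is convex. It is therefore nondecreasing along the segment from a minimizer in $\mathcal M$ to $\tilde F$.

Since $\min_{\mathcal M}f\le t_0\le f(\tilde F)\le t_0+2C_1\tau$, this segment contains a matrix $M_1$ with $f(M_1)=t_0$. Apply (4) with $M=M_1$ and $M'=\tilde F$. The derivative term is nonnegative, so $|u(\tilde F)-u(M_1)|^2=O(\tau)$. Hence $\operatorname{dist}(w,S)=O(e^{-L/6})$.

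*Bounding the dimension of $S$.* We use three standard facts (Bochnak et al., 1998).

- A semialgebraic set has the same dimension as its Zariski closure.
- The image of a smooth semialgebraic map has dimension at most the maximal rank of its differential.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension.

Let $Z$ be the Zariski closure of the image of $u$ on the convex, relatively open set $\{M\in\tilde F+\mathcal K:M\succ0\}$. The differential $K\mapsto-M^{-1}Ku(M)$ has rank at most $m$, so $\dim Z\le m$. The set $Z$ is irreducible, because analytic functions on a connected open set have no zero divisors.

If $\langle\tilde g,\cdot\rangle$ is nonconstant on $Z$, then $S$ lies in a proper algebraic subset of $Z$, so $\dim S\le m-1$. Otherwise $f$ is constant, and (4) shows that $u$ is constant. In that case $S$ is a single point, as it always is when $m=0$.

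*Searching $S$.* The set $S$ lies in a ball of radius $O(1)$. By quantifier elimination, the number and degrees of its defining polynomials are bounded in terms of $d$. Put $\delta=1/(6GR)$. For $m\ge1$, Lemma 1 gives a $\delta/2$-net of $S$ with at most $CR^{m-1}$ points.

Since $\varepsilon\ge e^{-L/7}$, we have $\operatorname{dist}(w,S)\le\delta/2$ for large $L$. Query $tv$ for every net point $v$, with $t$ as in Lemma 2. One of these queries has gap at most $\varepsilon/2$. The query with the largest $\tilde J$ therefore has gap at most $\varepsilon/2+2\tau\le\varepsilon$. $\blacksquare$

### A.4 Proofs of Theorems 2 and 3

**Sketches.** The kernel consists of the symmetric matrices supported on $U=\operatorname{range}(\Omega)^\perp$, so $m\le d-k$. Fix a unit vector $g\in U$. For $x\in U$, let

$$K_x=xg^\top+g\big(x-\langle x,g\rangle g\big)^\top.$$

This matrix lies in the kernel, with $K_xg=x$ and $\|K_x\|\le2|x|$. Hence $m=d-k$, and (3) holds with $n=d-k$ and $\sigma=1/2$.

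**Diagonal blocks.** Merge the blocks into three nonempty groups. Choose a unit vector $g_i$ in each group and put $g=(g_1+g_2+g_3)/\sqrt3$. Write the component of $x$ in group $i$ as $a_ig_i+z_i$, with $z_i\perp g_i$. Taking indices modulo 3, define

$$K_x=\sqrt3\sum_{i=1}^3\Big[z_ig_{i+1}^\top+g_{i+1}z_i^\top+\frac{a_i+a_{i+1}-a_{i+2}}2\big(g_ig_{i+1}^\top+g_{i+1}g_i^\top\big)\Big].$$

Its diagonal blocks vanish, $K_xg=x$ and $\|K_x\|\le8|x|$. Hence $m=d$, and (3) holds with $n=d$ and $\sigma=1/8$.

**Optimality of sketches.** We claim that $\dim\mathcal K\le m(m+1)/2$. Assume $\mathcal K\ne0$, and define $p:\mathbb R^d\to\mathcal K^*$ by $p(x)(K)=x^\top Kx$. Its differential at $x$ has kernel $(\mathcal Kx)^\perp$.

For a generic $x_0$, this differential has constant rank $m$ near $x_0$, and $x_0\notin(\mathcal Kx_0)^\perp$. Choose an $m$-dimensional complement $W$ of $(\mathcal Kx_0)^\perp$ that contains $x_0$. By the constant rank theorem, every $x$ near $x_0$ satisfies $p(x)=p(x')$ for some $x'\in W$.

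If the quadratic form of some $K\in\mathcal K$ vanishes on $W$, it therefore vanishes near $x_0$, and so $K=0$. Restriction to $W$ is injective, which proves the claim.

A summary as in Theorem 2(c) has $\dim\mathcal K>(d-k)(d-k-1)/2$. The claim gives $m\ge d-k$. This completes the proof of Theorem 2 and of the first two rows of Theorem 3.

**Best rank-$k$ approximation.** Apply Lemma 4 in the last $d-k$ coordinates, using the matrices $K_x$ from the sketch case. Extend each resulting matrix to $2I_k\oplus(I+K)$. After $thh^\top$ is subtracted, the second block still has eigenvalues in $[0,5/4]$. The best rank-$k$ approximation is therefore always $2I_k\oplus0$, and Lemma 3 applies.

**At most $d^2/4$ outputs.** Here $\dim\mathcal K\ge d^2/4$. Let $(K_i)$ be a Frobenius-orthonormal basis of $\mathcal K$. For a uniformly random unit vector $g$,

$$\mathbb E\sum_i|K_ig|^2=\frac{\dim\mathcal K}{d}\ge\frac d4.$$

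Fix a $g$ for which the sum is at least $d/4$. The map $K\mapsto Kg$ has at most $d$ nonzero singular values, each at most $1$. Those with square below $1/8$ contribute at most $d/8$ to the sum. Thus at least $\lceil d/8\rceil$ of them have square at least $1/8$. The Frobenius norm dominates the operator norm, so (3) applies with $n=\lceil d/8\rceil$ and $\sigma=8^{-1/2}$.

**Krylov vectors and eigenvalues.** For a unit vector $z\perp e_1,\dots,e_{k+1}$, define $F_z$ as follows. In the basis $e_1,\dots,e_{k+1},z$ it is tridiagonal, with diagonal entries $1$ and off-diagonal entries $-1/2$. On the orthogonal complement it is the identity.

The eigenvalues of the tridiagonal block are $1-\cos(j\pi/(k+3))$ for $1\le j\le k+2$. They lie in $[\mu,2]$ with $\mu=2/(k+3)^2$. In the same basis,

$$F_z^{-1}e_1=\frac2{k+3}\,(k+2,\,k+1,\,\dots,\,1).$$

Put $\gamma^2=2(k+2)/(k+3)$ and $h=e_1/\gamma$. Condition 1 of Lemma 3 holds, and

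$$|F_z^{-1}h-F_{z'}^{-1}h|\ge\frac{\sqrt2}{k+3}\,|z-z'|.$$

Condition 2 therefore holds if the vectors $z$ are $\delta$-separated, where $\delta=6(k+3)^2/R$. Their sphere projects onto a unit ball of dimension $d-k-2$, so it contains at least $\delta^{-(d-k-2)}$ such vectors.

Finally, the eigenvalues of $F_z-thh^\top$ do not depend on $z$. By tridiagonality, neither do the vectors $(F_z-thh^\top)^jh$ for $j\le k$. This is condition 3, and Lemma 3 completes the proof. $\blacksquare$

### A.5 Proof of Theorem 4

**Lower bound.** Suppose $v=\Psi(F,Fw)$ makes an angle $\beta>0$ with $w$. The ascent property gives $\beta<\pi$. Rescale $v$ so that $v^\top Fv=1$, and put $h=Fv$ and $\Sigma=F-hh^\top$. The matrix $\Sigma$ is positive semidefinite with range $v^\perp$. Let $z$ be the normalized projection of $w$ onto $v^\perp$, so that $\langle w,z\rangle=|w|\sin\beta$.

For large $b$, we construct a centered random vector $\zeta\in v^\perp$ with covariance $\Sigma$. Give it an atom of mass $b^{-3}$ at $bz$. The remaining mass must then have a prescribed mean tending to $0$ and a prescribed covariance tending to $\Sigma$. Realize these by the uniform distribution on the $d$ vertices of a simplex in $v^\perp$. The vertices stay bounded as $b\to\infty$.

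Let $\pi_0$ choose $h$, $-h$ or a draw of $\zeta$, with probabilities $\frac14,\frac14,\frac12$. This uses at most $d+3$ actions. At $\theta=sv$, put $p=e^s/(1+e^s)$. The three probabilities become $p^2$, $(1-p)^2$ and $2p(1-p)$, and the law of $\zeta$ is unchanged. Hence

$$F(sv)=2p(1-p)\,(hh^\top+\Sigma)=2p(1-p)\,F.$$

Along this ray, the Fisher matrix and the gradient are the same positive multiple of $F$ and $Fw$. Since $\Psi$ is scale-free, every step points along $v$, and the iterates never leave the ray.

On the ray, $J(sv)=(2p-1)\langle w,h\rangle$ is bounded independently of $b$. Meanwhile $J^\star\ge b|w|\sin\beta$ and $D=b+O(1)$. The relative gap of every iterate is therefore at least $\sin\beta-O(1/b)$. This proves (a) and the lower bound in (b).

**Upper bound.** Suppose $\alpha<\pi/2$. Every step lies in the convex cone of half-angle $\alpha$ around $w$, and so does $\theta_t$. Also $|\theta_t|$ is at least $\cos\alpha$ times the length traveled, so $|\theta_t|\to\infty$.

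Decompose $w$ into its components parallel and orthogonal to $\theta_t$. Applying (1) with $L=-\log\pi_0(r=J^\star)$ gives

$$J^\star-J(\theta_t)\le\frac{|w|L}{|\theta_t|}+|w|D\sin\alpha.$$

The first term tends to zero. $\blacksquare$

### A.6 Detailed Derivation of the Toy Problem

Label the features $\phi_0,\dots,\phi_3$ in the order given. Consider the convex cone $\mathcal C=\{(x,y):2|y|\le-x\}$. Every $\theta\in\mathcal C$ has a nonpositive inner product with each of

$$\phi_1,\quad\phi_2,\quad\phi_3,\quad\phi_3-\phi_1,\quad\phi_3-\phi_2.$$

Write $p=\pi_\theta(\phi_1)+\pi_\theta(\phi_2)$. It follows that

$$p\le\tfrac15,\qquad\pi_\theta(\phi_3)\le e^{-L},\qquad\pi_\theta(\phi_3)\le5e^{-L}p\le p/200.$$

The mean feature $(\bar x,\bar y)$ therefore satisfies $10p\le\bar x\le10.1p$ and $-2p\le\bar y\le-0.95p$. In particular, $J(\theta)=\bar y<0$ throughout $\mathcal C$.

- For $\phi_0$, we have $A=-\bar y>0$ and $\ell=(-\bar x,-\bar y)\in\mathcal C$.
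- For $\phi_1$ and $\phi_2$, we have $-2\le A\le-0.6$ and $\ell=(10-\bar x,A)$, with $10-\bar x\ge7.9$. Thus $-\ell\in\mathcal C$.

In all three cases $A\ell\in\mathcal C$. The iterates therefore remain in $\mathcal C$ until $\phi_3$ is sampled. While they remain there, $\phi_3$ is sampled with probability at most $e^{-L}$ per step. A union bound proves Proposition 1. $\blacksquare$
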